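# Finite Convergence of Regularized Stochastic Decomposition with Linear Cut Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized stochastic decomposition draws one observation and solves one subproblem per iteration. It keeps at most $n+3$ cuts, where $n$ is the number of first-stage variables. In this paper it is shown that the version of Yakowitz, which updates old cuts with the newest dual solution, can reach the exact solution of a two-stage stochastic linear program. Assume that the distribution has finite support, that the solution is unique, and that the recourse function of at least one scenario is differentiable there. Then the incumbents converge linearly, almost surely. If the cost vector also avoids a set of measure zero, they are exactly optimal from some iteration on, and that iteration has an exponential tail. These hypotheses hold for almost all costs and scenario vectors when there are more than $n$ scenarios. The updating rule is essential. With the usual update by a constant, there is a two-variable problem satisfying the same hypotheses on which, with probability at least $2/3$, the $k$th incumbent is at least $1/(20k)$ from the solution for every $k$.

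**Keywords:** stochastic programming, decomposition, cutting plane methods, finite convergence

## Introduction

A stochastic decomposition (SD) algorithm must correct its old cuts whenever the sample grows. The method of Higle and Sen [7] does so by averaging in a constant lower bound on the recourse function. In her regularized algorithm (RSD), Yakowitz [19] averages in the linearization just obtained from the subproblem. She reports that this saves reestimations and removes a sign restriction. Her experiments also include two discrete problems on which every run, with either update, ended at an exact optimum. We ask whether RSD must arrive at the exact solution of a discrete problem, and whether the choice of update has any bearing on this.

The published theory of SD is asymptotic. The results of [8, 19] concern accumulation points of a subsequence of incumbents. Sen and Liu [15] treat the whole sequence, and Liu and Sen [11] obtain sublinear rates for quadratic versions of the problem.

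Exactness is known for methods that have more to work with. Regularized decomposition is finite when every scenario is evaluated at each step (Ruszczyński [14]). Partial sampling methods are almost surely finite when they use the true probabilities and keep their cuts [3, 13]. The closest statistical result is that of Shapiro and Homem-de-Mello [16]: for a finite distribution, a solution of the sample average problem is exactly optimal except with exponentially small probability. There the sample problem is solved to optimality. For sampling methods that solve it inexactly, the guarantees of [1, 12] are tied to the sampling error. Stochastic subgradient methods with steps tuned to a sharp minimum converge linearly with a prescribed probability [4], but are not shown to reach the solution. Dual averaging identifies explicitly given constraints and regularizers [6, 10], whereas the kinks that determine our solution are hidden inside the expectation.

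We prove that RSD, without any change, converges linearly on problems with finitely many scenarios, a unique solution, and one scenario that is smooth at the solution (Theorem 1). For almost every cost vector it is then finite, with a tail bound of the same form as in [16] (Theorem 2). With the constant update both conclusions can fail (Section 5). To our knowledge these are the first linear and finite convergence results for SD.

The classical proofs of finiteness [14, 18] show that no set of active cuts can recur. They do not apply here, because sampling moves every cut by an amount of order $1/k$ at iteration $k$. Our observation is that the linear update is exact while the smooth scenario is being drawn repeatedly. During such a run the master programs come from finitely many one-parameter families, and their values can change order only a bounded number of times. This restores the classical argument on part of every long run.

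Section 1 states the algorithm. Section 2 studies cut dropping near the solution, and Section 3 contains the convergence theorems. Section 4 draws consequences for termination, and Section 5 treats the constant update.

## 1. The RSD method

The problem is

$$\textbf{(P)}\qquad \text{Min } f(x)=cx+E[Q(x,\tilde\omega)]\quad\text{s.t. } x\in X=\{x\in\mathbf R^n: Ax\le b\},$$

where $Q(x,\omega)=\min\{qy: Wy=\omega-Tx,\ y\ge0\}$. As in [19], both $X$ and $\Pi=\{\pi:\pi W\le q\}$ are nonempty and compact. Throughout, $\tilde\omega$ takes values in a set $\Omega$ of $N$ scenarios, with probabilities $p(\omega)>0$.

Let $V$ be the vertex set of $\Pi$. For $\pi\in V$ and $\omega\in\Omega$, we call the affine function

$$\ell(x;\pi,\omega)=cx+\pi(\omega-Tx)$$

a *piece*. Fix $G>0$ that bounds $\|c\|$ and the norms of the slopes of all pieces. For nonempty $U\subseteq V$ put

$$F_U(x,\omega)=\max_{\pi\in U}\ell(x;\pi,\omega),\qquad f_U(x)=E[F_U(x,\tilde\omega)].$$

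We write $F=F_V$. By duality $f=f_V$.

The observations $\omega_1,\omega_2,\dots$ are independent copies of $\tilde\omega$. With $p_k$ the empirical distribution of the first $k$ of them, let

$$\eta_k=\frac1k+\sum_{\omega\in\Omega}|p_k(\omega)-p(\omega)|.$$

Let $V^k$ be the set of vertices found in the first $k$ iterations. Let $\pi^k(y,\omega)$ maximize $\ell(y;\pi,\omega)$ over $V^k$, with ties broken in favor of the vertex found first. Define

$$h_k(x)=\frac1k\sum_{t=1}^kF_{V^k}(x,\omega_t),\qquad g_k[y](x)=\frac1k\sum_{t=1}^k\ell(x;\pi^k(y,\omega_t),\omega_t).$$

Thus $g_k[y]$ is an affine minorant of $h_k$ that is exact at $y$.

The algorithm keeps cuts $f_k^j$, $j\in J^k$, an incumbent $x_k$, and an incumbent cut $\bar f_k=f_k^{\gamma_k}$. Its parameters are $\mu\in(0,1)$ and an integer $\tau\ge1$.

**Algorithm: RSD [19]**

*Step 0.* Choose $x_1=z_1\in X$. Perform Step 1 for $k=1$, set $f_1^1=g_1[z_1]$, $\gamma_1=1$, $J^1=\{1\}$, and go to Step 5.

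*Step 1.* Draw $\omega_k$. Solve the subproblem at $(z_k,\omega_k)$, and form $V^k$ by including an optimal dual vertex. Put $\ell_k=\ell(\cdot\,;\pi^k(z_k,\omega_k),\omega_k)$.

*Step 2.* Compute $f_k^k=g_k[z_k]$. Update the old cuts by

$$kf_k^j=(k-1)f_{k-1}^j+\ell_k,\qquad j\in J^{k-1}. \tag{1}$$

*Step 3.* Replace $f_k^{\gamma_{k-1}}$ by $g_k[x_{k-1}]$ if $\tau$ iterations have passed since it was last computed, or if

$$f_k^k(x_{k-1})>f_k^{\gamma_{k-1}}(x_{k-1}). \tag{2}$$

*Step 4.* Accept the candidate, setting $x_k=z_k$ and $\gamma_k=k$, if

$$f_k^k(z_k)-f_k^{\gamma_{k-1}}(x_{k-1})<-\mu v_{k-1}. \tag{3}$$

Otherwise keep $x_k=x_{k-1}$ and $\gamma_k=\gamma_{k-1}$. Set $J^k=\hat J^{k-1}\cup\{\gamma_k,k\}$.

*Step 5.* Let $\varphi_k=\max_{j\in J^k}f_k^j$, and let $z_{k+1}$ minimize $\varphi_k(x)+\frac12\|x-x_k\|^2$ over $X$. Denote the optimal value by $\theta_k$, and put

$$d_k=z_{k+1}-x_k,\qquad \nu_k=\varphi_k(z_{k+1}),\qquad v_k=\bar f_k(x_k)-\nu_k.$$

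Choose cut multipliers $\lambda_k^j$ of which at most $n+1$ are positive, and let $\hat J^k=\{j:\lambda_k^j>0\}$. Increase $k$ and go to Step 1.

Two representations follow from (1). First, every cut has the form

$$f_k^j=\frac1k\sum_{t=1}^k\ell(\cdot\,;\pi_t,\omega_t),\qquad \pi_t\in V^k. \tag{4}$$

Second, let $(\psi,y)$ be the incumbent cut and the incumbent in iteration $k$, taken either after Step 3 or after Step 4. Then

$$k\psi=s\,g_s[y]+\sum_{t=s+1}^k\ell_t\qquad\text{for some } s\in(k-\tau,k]. \tag{5}$$

We also use the optimality condition of the master program,

$$-d_k=\sum_{j\in\hat J^k}\lambda_k^j\nabla f_k^j+\sigma_kA. \tag{6}$$

Here the $\lambda_k^j$ sum to one, and $\sigma_k\ge0$ is supported on the rows active at $z_{k+1}$.

**LEMMA 1.** *For all $x\in X$,*

$$h_k(x)\ge\varphi_k(x)\ge\max_{j\in\hat J^k}f_k^j(x)\ge\nu_k-d_k\cdot(x-z_{k+1}). \tag{7}$$

*Moreover $v_k\ge\|d_k\|^2$. If $x_{k-1}$ minimizes $h_k$ over $X$, then $z_k$ is not accepted.*

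*Proof.* The first inequality follows from (4), and the last from (6).

We claim that $\bar f_k(x_k)=\varphi_k(x_k)$. If $\bar f_k$ is computed in iteration $k$, its value at $x_k$ is $h_k(x_k)$, and the claim holds. Otherwise $x_k=x_{k-1}$ and (2) fails. Since (1) preserves the order of the old cuts at $x_k$, the claim follows by induction.

Taking $x=x_k$ in (7) now gives $v_k\ge\|d_k\|^2$. Hence (3) implies $h_k(z_k)<h_k(x_{k-1})$. □

The next lemma describes the algorithm while no new vertex appears. Its proof uses standard bundle estimates and is given in Appendix A.

**LEMMA 2.** *For every $\epsilon>0$ there are $\eta>0$ and an integer $\Lambda$ with the following property. If $V^k=U$ and $\eta_k\le\eta$ for $k_0\le k\le k_1$, then*

$$f_U(x_k)-\min_Xf_U\le\epsilon\quad\text{and}\quad\|d_k\|\le\epsilon\qquad\text{for }k_0+\Lambda\le k\le k_1.$$

**LEMMA 3.** *Almost surely there is a set $U$ such that, for all large $k$, $V^k=U$ and $F_U(z_k,\omega)=F(z_k,\omega)$ for every $\omega\in\Omega$. This does not depend on the rule used to update the cuts.*

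*Proof.* The sets $V^k$ increase and $V$ is finite. The event that $F_{V^{k-1}}(z_k,\omega)<F(z_k,\omega)$ for some $\omega$ is determined before $\omega_k$ is drawn. On this event a new vertex is found with conditional probability at least $\min_\omega p(\omega)$.

By Lévy's form of the Borel–Cantelli lemma [17], adapted events occur infinitely often, almost surely, wherever their conditional probabilities have an infinite sum. There are only finitely many new vertices, so the event above occurs finitely often. □

## 2. Cut dropping near the solution

We make two assumptions.

**(A1)** Problem (P) has a unique solution $x^*$.

**(A2)** For some $\omega^\circ\in\Omega$, the function $Q(\cdot,\omega^\circ)$ is differentiable at $x^*$.

Assumption (A2) holds, for example, if one subproblem has a unique dual solution at $x^*$. The other scenarios may be arbitrarily degenerate.

Since $f$ is polyhedral, there is $\kappa>0$ such that $f(x)-f(x^*)\ge\kappa\|x-x^*\|$ on $X$.

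Call a piece *tight* if $\ell(x^*;\pi,\omega)=F(x^*,\omega)$. Choose $\delta_0>0$ such that every other piece falls short of this value by at least $\delta_0$. By (A2), all tight pieces of $\omega^\circ$ are one and the same affine function $\ell^\circ$. Call a cut *tight* at iteration $k$ if its value at $x^*$ is

$$F_k^*=\frac1k\sum_{t=1}^kF(x^*,\omega_t).$$

Fix $r>0$ so small that

$$2Gr<\delta_0,\qquad \varepsilon:=\frac{((2\tau+1)G+1)\,r}{\kappa}\le\frac{\min\{\mu,1-\mu\}}8 .$$

If $U$ supplies a tight piece for $\omega$ and $\|y-x^*\|\le r$, then every piece that attains $F_U(y,\omega)$ is tight.

An interval of iterations $I=[k_0,k_1]$, with $k_1\le\infty$, is *local* if there is a set $U$ satisfying the following conditions, where $\Delta(y)=f_U(y)-f(x^*)$:

1. $F_U(x^*,\omega)=F(x^*,\omega)$ for all $\omega$.
2. $V^k=U$ and $\eta_k\le r$ for all $k\in I$.
3. $\|y-x^*\|\le r$ and $\Delta(y)\ge\kappa\|y-x^*\|$ for $y\in\{x_k,z_{k+1}\}$ and all $k\in I$.

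Write $I'=\{k\in I:k>k_0+\tau\}$.

**LEMMA 4.** *Let $I$ be local and $k\in I'$. Then $\bar f_{k-1}$ and $\bar f_k$ are tight, and the following hold.*

*(a) If $z_k$ is accepted, then $x_{k-1}\ne x^*$ and $\Delta(x_k)\le(1-\mu/2)\Delta(x_{k-1})$.*

*(b) If $z_k=x^*\ne x_{k-1}$, then $z_k$ is accepted.*

*(c) If $h_{k-1}(z_k)=\nu_{k-1}$, then $z_k=x^*$.*

*Proof.* For $i\in I$ and $y\in X$, comparing $p_i$ with $p$ gives

$$|h_i(y)-F_i^*-\Delta(y)|\le G\eta_i\|y-x^*\|. \tag{8}$$

Let $i\in\{k-1,k\}$, and let $(\psi,y)$ be as in (5) for iteration $i$. Every piece that occurs in (5) was selected within distance $r$ of $x^*$. These pieces are therefore tight, and so is $\psi$. Furthermore,

$$0\le i\,(h_i(y)-\psi(y))=\sum_{t=s+1}^i\big(F_U(y,\omega_t)-\ell_t(y)\big)\le2G\tau\|y-x^*\|,$$

because each summand would vanish at $x^*$. Together with (8), this gives

$$|\psi(y)-F_i^*-\Delta(y)|\le\varepsilon\Delta(y). \tag{9}$$

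Write $\Delta_0=\Delta(x_{k-1})$.

(a) The point $x^*$ is feasible in the master program, so

$$\nu_{k-1}\le F_{k-1}^*+\tfrac12\|x_{k-1}-x^*\|^2\le F_{k-1}^*+\varepsilon\Delta_0 .$$

By (9), $v_{k-1}\ge(1-2\varepsilon)\Delta_0$. Substituting this, (8) and (9) into (3) yields

$$(1-\varepsilon)\Delta(z_k)<\big(1+\varepsilon-\mu(1-2\varepsilon)\big)\Delta_0 .$$

The left side is nonnegative, so $\Delta_0>0$. The stated factor follows from $\varepsilon\le\mu/8$.

(b) Here $\nu_{k-1}\ge\bar f_{k-1}(x^*)=F_{k-1}^*$, so $v_{k-1}\le(1+\varepsilon)\Delta_0$. The left side of (3) is at most $-(1-\varepsilon)\Delta_0$. Since $\Delta_0>0$ and $1-\varepsilon>\mu(1+\varepsilon)$, the test is passed.

(c) By (8), and by (7) at $x^*$,

$$(1-\varepsilon)\kappa\|z_k-x^*\|\le h_{k-1}(z_k)-F_{k-1}^*\le\|d_{k-1}\|\,\|z_k-x^*\| .$$

Since $\|d_{k-1}\|\le2r<(1-\varepsilon)\kappa$, we have $z_k=x^*$. □

It remains to show that acceptances are frequent. The following lemma extends the nonrecurrence argument of [14, 18] to a master program that changes with time.

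Let $\chi_1,\dots,\chi_M$ and $\ell$ be affine functions, and let $\bar x\in\mathbf R^n$. For nonempty $S\subseteq\{1,\dots,M\}$ and real $t>0$, put

$$\Theta(S,t)=\min_{x\in X}\Big\{\max_{i\in S}\chi_i(x)+t\,\ell(x)+\frac t2\|x-\bar x\|^2\Big\}. \tag{10}$$

**LEMMA 5.** *There is an integer $R_0$, depending only on $M$ and $X$, such that no sequence of sets $S_k$ satisfies*

$$\Theta(S_{k+1},k)>\Theta(S_k,k)$$

*for $R_0$ consecutive positive integers $k$.*

*Proof.* Fix $S$ and $S'$. The statement "$t>0$ and $\Theta(S',t)>\Theta(S,t)$" is a first-order formula over the reals in $t$, $\bar x$ and the coefficients of the affine functions. By the Tarski–Seidenberg theorem [2], it is equivalent to a Boolean combination of sign conditions on finitely many polynomials in these variables.

Collect these polynomials for all pairs $S,S'$, and let $B_0$ be the sum of their degrees. Now fix every variable except $t$. Each polynomial either vanishes identically or has no more roots than its degree. Thus at most $B_0$ points divide $(0,\infty)$ into open intervals on which every comparison has a constant outcome.

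Take $R_0=(B_0+1)(2^M+1)$. Among $R_0$ consecutive integers, some $2^M$ consecutive ones lie in a single such interval. Fix $\bar t$ in that interval. The assumed inequalities would give $2^M+1$ sets with strictly increasing values of $\Theta(\cdot,\bar t)$, which is impossible. □

Set $M=|V|^N+n+3$ and $R=R_0+\tau$. A *run* is a block of $R$ consecutive iterations in which $\omega^\circ$ is drawn.

**LEMMA 6.** *Let $I$ be local. Every run contained in $I'$ has an iteration $k$ at which either $z_k$ is accepted or $z_k=x_{k-1}=x^*$.*

*Proof.* Suppose that this fails for the run $s+1,\dots,s+R$. The incumbent is then a fixed point $\bar x$. By Lemma 4(b), no candidate of the run equals $x^*$. By Lemma 4(c),

$$h_k(z_{k+1})>\nu_k,\qquad s\le k<s+R. \tag{11}$$

Throughout the run $\ell_k=\ell^\circ$. Define the *reduced form* of a cut to be $k(f_k^j-\ell^\circ)$. The update (1) leaves reduced forms unchanged.

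If $\|y-x^*\|\le r$ and $s\le k\le s+R$, then

$$k(g_k[y]-\ell^\circ)=\sum_{t=1}^s\big(\ell(\cdot\,;\pi^s(y,\omega_t),\omega_t)-\ell^\circ\big)=:\chi[y].$$

This function does not depend on $k$. It is determined by one vertex for each scenario, so there are at most $|V|^N$ such functions. Adding the reduced forms present at iteration $s$, we see that all reduced forms in the run belong to a fixed list of at most $M$ functions.

Let $S_k$ and $\hat S_k$ be the sets of reduced forms indexed by $J^k$ and $\hat J^k$. The incumbent cut is recomputed by iteration $s+\tau$. From then on its reduced form is $\chi[\bar x]$, and further reestimation changes nothing. Therefore

$$S_{k+1}\supseteq\hat S_k\cup\{\chi[z_{k+1}]\},\qquad s+\tau\le k<s+R.$$

Take $\ell=\ell^\circ$ in (10). Then $\Theta(S_k,k)=k\theta_k$. Removing cuts with zero multiplier changes neither this value nor the unique minimizer $z_{k+1}$. By (11), $\chi[z_{k+1}]$ is strictly greater at $z_{k+1}$ than every member of $\hat S_k$. Hence

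$$\Theta(S_{k+1},k)>\Theta(\hat S_k,k)=\Theta(S_k,k)$$

for $R-\tau=R_0$ consecutive values of $k$. This contradicts Lemma 5. □

## 3. Convergence analysis

Put

$$\alpha=\frac{p(\omega^\circ)^R}{2R},\qquad \rho=(1-\mu/2)^\alpha<1.$$

**THEOREM 1.** *Suppose that $\Omega$ is finite and that (A1) and (A2) hold. With probability 1,*

$$\|x_k-x^*\|\le\rho^k\qquad\text{for all large }k.$$

*Proof.* Almost surely $\eta_k\to0$ and the conclusion of Lemma 3 holds, with some set $U$. Lemma 2 gives $d_k\to0$ and $f_U(x_k)\to\min_Xf_U$. For large $k$ we have $f(z_k)=f_U(z_k)$, and these values tend to $\min_Xf_U\le f(x^*)$. By (A1), $z_k\to x^*$, and hence $x_k\to x^*$. Passing to the limit in Lemma 3 gives $F_U(x^*,\omega)=F(x^*,\omega)$ for all $\omega$.

The inequality $\Delta(y)\ge\kappa\|y-x^*\|$ holds at all late candidates, because $f_U=f$ there. It also holds at all late incumbents. Indeed, either these are late candidates, or the incumbent is eventually constant and thus equal to $x^*$. It follows that $[k_0,\infty)$ is local for some $k_0$.

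On $I'$, Lemma 4(a) shows that $\Delta(x_k)$ is nonincreasing. By Lemma 6, each run multiplies it by at most $1-\mu/2$. Divide the iterations into consecutive blocks of length $R$. By the strong law, the number of blocks up to iteration $k$ that are runs is $(2\alpha+o(1))k$. Therefore

$$\kappa\|x_k-x^*\|\le\Delta(x_k)\le\rho^{(2+o(1))k}. \qquad\square$$

To pass from linear convergence to exactness, we use the fact that there are only polynomially many possible cut slopes at iteration $k$. By (4), each slope belongs to $c+\mathcal B_k$, where

$$\mathcal B_k=\Big\{-\frac1k\sum_{t=1}^k\pi_tT:\pi_t\in V\Big\},\qquad|\mathcal B_k|\le(k+1)^{|V|}.$$

Let $\mathcal H_k$ be the family of affine subspaces $-\beta+E$ such that $\beta\in\mathcal B_k$ and $E$ is spanned by at most $n-1$ vectors, each a row of $A$ or a difference of two elements of $\mathcal B_k$. Consider two conditions on $c$.

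**(C1)** For all large $k$, $\operatorname{dist}(c,H)>e^{-\sqrt k}$ for every $H\in\mathcal H_k$.

**(C2)** For every nonempty $U\subseteq V$, the function $f_U$ has a unique minimizer on $X$.

With the other data fixed, both conditions hold for Lebesgue almost every $c$.

For (C1), note that $\mathcal H_k$ consists of polynomially many proper affine subspaces. Within any cube, the volumes of the sets excluded at the successive values of $k$ are therefore summable, and the Borel–Cantelli lemma applies.

For (C2), the function $f_U(x)-cx$ does not depend on $c$, and its epigraph over $X$ has finitely many bounded edges. Nonuniqueness forces $f_U$ to be constant along one of them. This confines $c$ to a finite union of hyperplanes.

**LEMMA 7.** *Assume (C1). There is a deterministic $k_*$ with the following property. If $k\ge k_*$, the cut $\bar f_k$ is tight, and both $x_k$ and $z_{k+1}$ are within $\frac12e^{-\sqrt k}$ of $x^*$, then $z_{k+1}=x^*$.*

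*Proof.* Put $y=z_{k+1}-x^*$. Each cut with $j\in\hat J^k$ is at least as large as $\bar f_k$ at $z_{k+1}$. For large $k$ it follows that

$$f_k^j(x^*)\ge F_k^*-2G\|y\|>F_k^*-\delta_0/k.$$

By (4) and the choice of $\delta_0$, all these cuts are tight. They thus agree with one another both at $x^*$ and at $z_{k+1}$. For large $k$, every row of $A$ that is active at $z_{k+1}$ is also active at $x^*$.

Let $E$ be the span of these rows and of the differences of the slopes of these cuts. We have shown that $y$ is orthogonal to $E$. If $y\ne0$, then $\dim E\le n-1$. By (6), $-d_k\in c+\beta+E$ for some $\beta\in\mathcal B_k$. Thus $c$ is within $\|d_k\|\le e^{-\sqrt k}$ of a member of $\mathcal H_k$, contrary to (C1). □

**THEOREM 2.** *Suppose that $\Omega$ is finite and that (A1), (A2) and (C1) hold.*

*(a) With probability 1, $x_k=x^*$ for all large $k$.*

*(b) If (C2) holds as well, there are constants $C,a>0$ such that*

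$$P\{x_k\ne x^*\text{ for some }k\ge K\}\le Ce^{-aK}\qquad\text{for all }K.$$

*Proof.* (a) Work on the local interval found in the proof of Theorem 1. If only finitely many candidates are accepted, the conclusion follows from $x_k\to x^*$. Otherwise, Theorem 1 and Lemmas 4 and 7 show that every sufficiently late accepted candidate equals $x^*$. By Lemma 4(a), no acceptance can follow such a one, which is a contradiction.

(b) Let $x_U$ be the minimizer of $f_U$. Decrease $\kappa$ so that

$$f_U(x)-f_U(x_U)\ge\kappa\|x-x_U\|\qquad\text{for all }x\in X\text{ and all }U,$$

and choose $r$ accordingly. Take $r'\le r$ such that $2Gr'$ is less than every positive number of the form $F(x_U,\omega)-F_U(x_U,\omega)$.

By Lemma 2 there are $\eta\le r$ and $\Lambda$ with the following property. After the first $\Lambda$ iterations of an interval on which $V^k=U$ and $\eta_k\le\eta$, both $x_k$ and $z_{k+1}$ are within $r'$ of $x_U$.

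Let $K$ be large and $m=\lfloor K/(4|V|)\rfloor$. Inside $(K,2K]$ mark $|V|$ consecutive intervals, each made of four quarters of length $m$. Consider the event that

- $\eta_k\le\eta$ for all $k\ge K$, and
- each quarter contains an occurrence of every scenario and at least $\alpha m$ disjoint runs.

By Hoeffding's inequality and a union bound, this event fails with probability exponentially small in $K$. We show that on it $x_k=x^*$ for all $k\ge2K$.

At most $|V|-1$ vertices are found after the first iteration. Hence no vertex is found during one of the marked intervals. Let $V^k=U$ on that interval. After its first quarter, the incumbents and candidates are within $r'$ of $x_U$.

In the second quarter each $\omega$ is drawn at some iteration $t$. No new vertex results, so $F_U(z_t,\omega)=F(z_t,\omega)$. Thus $F(x_U,\omega)-F_U(x_U,\omega)\le2Gr'$, and by the choice of $r'$ this difference is zero. It follows that

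$$f(x_U)=f_U(x_U)\le f_U(x^*)\le f(x^*).$$

Therefore $x_U=x^*$, and the last three quarters form a local interval.

By Lemmas 4 and 6, from the end of the third quarter to the end of the fourth,

$$\|x_k-x^*\|\le(Gr/\kappa)\rho^m\le\tfrac12e^{-\sqrt{2K}} .$$

Apply Lemma 6 to a run in the fourth quarter. Either the incumbent is already $x^*$, or a candidate is accepted. In the latter case that candidate equals $x^*$ by Lemma 7.

Finally, at every later iteration $V^k\supseteq U$, even if new vertices appear. For $y\in X$ this gives

$$h_k(y)\ge F_k^*+(\kappa-G\eta_k)\|y-x^*\|\ge F_k^*=h_k(x^*).$$

By Lemma 1 the incumbent never leaves $x^*$. □

When there are more scenarios than first-stage variables, all of the hypotheses are generic.

**COROLLARY 1.** *Fix $X,W,q,T$ and $N>n$ positive probabilities. Suppose that the scenario vectors $(\omega^1,\dots,\omega^N)$ lie outside a certain finite union of hyperplanes. Then both conclusions of Theorem 2 hold for almost every $c$.*

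*Proof.* Almost every $c$ satisfies (C1) and (C2), and (C2) includes (A1). It remains to verify (A2).

Suppose that $n+1$ of the functions $Q(\cdot,\omega^i)$ are nondifferentiable at a common point $x$. For each of them there is a nonzero difference $u_i$ of two vertices of $\Pi$ such that $u_i(\omega^i-Tx)=0$. The $n+1$ vectors $u_iT\in\mathbf R^n$ satisfy a nontrivial relation $\sum_i\xi_iu_iT=0$. Fix one such relation for each choice of the $u_i$. Then

$$\sum_i\xi_iu_i\omega^i=0,$$

which is one of finitely many nontrivial linear equations in the scenario vectors. Off these hyperplanes, at most $n$ scenarios are nondifferentiable at any point. □

## 4. Termination criteria

One of the stopping rules in [19] asks that $\|d_k\|$ be small. Under our hypotheses the direction vanishes exactly, and does so often. The adaptive test (2) also eventually ceases to call for reestimation.

**COROLLARY 2.** *Under the hypotheses of Theorem 2(a), with probability 1, the iterations with $d_k=0$ have lower density at least $2\alpha$, and (2) holds only finitely often.*

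*Proof.* Eventually the iterations are local, the incumbent is $x^*$, and no candidate is accepted. By Lemma 6, each run then contains an iteration with $z_k=x_{k-1}$. This proves the first claim.

Both $\bar f_{k-1}$ and $\ell_k$ are tight, so the updated incumbent cut has value $F_k^*$ at $x^*$. By (4), no cut has a larger value there. Hence (2) fails. □

The equality $d_k=0$ is not a certificate of optimality for (P). The theorems say that the solution is reached and kept, not that the algorithm can tell when this has happened.

## 5. Comparison with the constant update

We now replace (1) by the update of [7, 8],

$$kf_k^j(x)=(k-1)f_{k-1}^j(x)+cx+L, \tag{12}$$

where $L$ is a lower bound on $Q$. The rest of the algorithm is unchanged, and $\tau=1$ is allowed.

Under (12), cuts of different ages sink by different amounts at $x^*$. They then cannot meet there, and only two cuts can have the same age.

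**THEOREM 3.** *Use (12), with $\Omega$ finite. Assume (A1), that $\delta:=\min_\omega Q(x^*,\omega)-L>0$, and that the rows of $A$ active at $x^*$ have rank at most $n-2$. Suppose that $c$ lies outside a certain finite union of hyperplanes. Then, almost surely on the event $x_k\to x^*$,*

$$\|z_{k+1}-x^*\|\ge\frac{\delta}{2Gk}\qquad\text{for all large }k.$$

*Proof.* Let $\mathcal B_\infty$ be the finite set of vectors $-\sum_\omega p(\omega)\pi_\omega T$ with $\pi_\omega\in V$. Exclude all $c$ in the sets $-\operatorname{conv}\{\beta,\beta'\}+E$, where $\beta,\beta'\in\mathcal B_\infty$ and $E$ is spanned by at most $n-2$ rows of $A$. Each of these sets lies in a hyperplane.

Suppose that $x_k\to x^*$ and that the asserted bound fails infinitely often. By Lemma 3 and continuity, the final vertex set supplies a tight piece for every scenario. Consider a large $k$ at which the bound fails.

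A cut last computed at iteration $s$, at a point $y$, has *deficit*

$$k\big(F_k^*-f_k^j(x^*)\big)=s\big(F_s^*-g_s[y](x^*)\big)+\sum_{t=s+1}^k\big(Q(x^*,\omega_t)-L\big). \tag{13}$$

For the incumbent cut the first term is zero and $k-s<\tau$, so its deficit is bounded. Since $2Gk\|z_{k+1}-x^*\|<\delta$, the cuts active at $z_{k+1}$ also have bounded deficits. Any two of these deficits differ by less than $\delta$.

Each summand in (13) is at least $\delta$, so $k-s$ is bounded for the active cuts. The first term of (13) is either zero or at least $\delta_0\,s\min_\omega p_s(\omega)$, and the latter tends to infinity. The first term is therefore zero. It follows that all active cuts have the same $s$.

Only two cuts are computed in any one iteration, so at most two cuts are active. Their slopes are within $o(1)$ of $c+\mathcal B_\infty$. Moreover $d_k\to0$ along these iterations, and the rows active at $z_{k+1}$ are active at $x^*$. Passing to a subsequence in (6) puts $c$ in one of the excluded sets. □

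Thus, on that event, the incumbents stay at a distance of order at least $1/k$, unless the starting point or one of finitely many early candidates happens to equal $x^*$. The following example rules out this accident with positive probability, and it needs no convergence hypothesis.

**Example.** Let $X=[-\frac1{20},\frac1{20}]^2$ and $\|c\|\le\frac1{10}$. Let $u_1,u_2,u_3$ be unit vectors at mutual angles of $120^\circ$. Take $\Pi$ to be the unit simplex in $\mathbf R^4$, and let $T$ have rows $-u_1,-u_2,-u_3,0$. The scenarios are

$$\omega^\circ=(1,1,1,8)\ \text{ with probability }\tfrac14,\qquad \omega'=(1,1,1,0)\ \text{ with probability }\tfrac34.$$

On $X$ we have $Q(x,\omega^\circ)=8$ and $Q(x,\omega')=1+\max_iu_i\cdot x$. Since $\max_iu_i\cdot x\ge\|x\|/2$, assumptions (A1) and (A2) hold with $x^*=0$. Start at any boundary point of $X$. For $c\neq0$ this covers the mean value starting point used in [19].

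With update (1), Theorem 2 shows that for almost every such $c$ the incumbent is eventually $0$, almost surely.

Now use (12) with $L=0$. Let $\xi_k=p_k(\omega')$. A random walk that steps up with probability $1/4$ and down with probability $3/4$ reaches $+1$ with probability $1/3$. Hence, with probability $2/3$, we have $\xi_k\ge\frac12$ for all $k$. Restrict attention to this event.

Each observed scenario has contributed a tight piece, and pieces that are not tight are never selected on $X$. Every cut computed in iteration $k$ therefore has the form $F_k^*+(c+\xi_ku_i)\cdot x$. There are one or two such cuts. Every older cut has value at most $F_k^*-1/k$ at the origin.

Suppose that $z_{k+1}$ is interior to $X$ and that no older cut is active. Then (6) gives $-d_k\in c+\xi_k\operatorname{conv}\{u_i,u_j\}$ for some $i,j$. This implies

$$\|d_k\|\ge\tfrac14-\tfrac1{10}>\tfrac{\sqrt2}{10}=\operatorname{diam}X,$$

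which is impossible.

So either $z_{k+1}$ is on the boundary, or an older cut is at least as large as $f_k^k$ at $z_{k+1}$. The slopes of any two cuts differ by at most $2$. In both cases $\|z_{k+1}\|\ge\min\{\frac1{20},\frac1{2k}\}$. Consequently,

$$P\Big\{\|x_k-x^*\|\ge\frac1{20k}\ \text{ for every }k\Big\}\ge\frac23 .$$

## 6. Summary

The linear update of [19] was introduced to save work, but it also changes the order of convergence. For finite distributions satisfying (A1) and (A2), it makes RSD linearly convergent, and finite for almost every cost vector. The constant update can hold the same algorithm at a distance of order $1/k$.

These results are qualitative. The run length $R$ is very large, and no useful bound on the number of iterations is claimed. Condition (C1) may fail for rational data, and then only Theorem 1 applies. We do not know whether (A2) or (C1) can be omitted. Continuous distributions and nonunique solutions are not covered.

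## Appendix A. Proof of Lemma 2

The estimates for accepted and rejected candidates are of the kind used in [5, 9] and in the appendix of [19].

Let $\eta\le1$. We write $O(\eta)$ for a quantity bounded by $\eta$ times a constant that depends only on the problem, $\mu$ and $\tau$. Let $B$ bound the absolute values of the pieces on $X$, and let $D=\operatorname{diam}X$. Then $0\le v_k\le2B$.

On the given interval, $h_k=f_U+O(\eta)$ uniformly on $X$. For $k\ge k_0+\tau$, formula (5) gives $\psi(y)=f_U(y)+O(\eta)$.

For $k>k_0+\tau$ we also have, uniformly on $X$,

$$f_k^j=f_{k-1}^j+O(\eta),\qquad j\in J^{k-1}. \tag{14}$$

This is clear for the update (1). For a reestimation, (5) shows that the previous incumbent cut is $g_s[x_{k-1}]+O(\eta)$ for some $s\ge k-\tau$. The cuts $g_s[x_{k-1}]$ and $g_k[x_{k-1}]$ use the same vertices for their first $s$ observations, because $V^s=V^k$ and ties are broken consistently. They therefore differ by $O(\eta)$.

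Define

$$e_k=\bar f_k(x_k)-\theta_k=v_k-\tfrac12\|d_k\|^2,\qquad\Psi_k=f_U(x_k)-\min_Xf_U+\mu e_k.$$

By Lemma 1, $\frac12\|d_k\|^2\le e_k\le v_k$. In particular $\Psi_k$ is nonnegative and bounded.

Fix $k>k_0+\tau$. Abbreviate $d=d_{k-1}$ and $v=v_{k-1}$, and put $w(x)=\nu_{k-1}-d\cdot(x-z_k)$. By (7) and (14),

$$\varphi_k\ge\max\{w,f_k^k\}-O(\eta)\qquad\text{on }X. \tag{15}$$

*Accepted candidate.* By (3), both $f_U(x_k)-f_U(x_{k-1})$ and $\bar f_k(x_k)-\bar f_{k-1}(x_{k-1})$ are at most $-\mu v+O(\eta)$. Minimizing $w(x)+\frac12\|x-z_k\|^2$ over $\mathbf R^n$ and using (15) gives

$$\theta_k\ge\nu_{k-1}-\tfrac12\|d\|^2-O(\eta)\ge\theta_{k-1}-v-O(\eta).$$

Hence $e_k\le e_{k-1}+(1-\mu)v+O(\eta)$, and

$$\Psi_k\le\Psi_{k-1}-\mu^2v+O(\eta).$$

*Rejected candidate.* The failure of (3), together with (14), gives

$$f_k^k(z_k)\ge w(z_k)+(1-\mu)v-O(\eta).$$

We also have the identity

$$w(x)+\tfrac12\|x-x_{k-1}\|^2=\theta_{k-1}+\tfrac12\|x-z_k\|^2 .$$

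Let $\Gamma=\max\{(G+D)^2,2B\}$, which bounds the squared norm of the slope of $f_k^k-w$. For $\lambda\in[0,1]$, bound the maximum in (15) from below by $(1-\lambda)w+\lambda f_k^k$ and minimize over $\mathbf R^n$. This yields

$$\theta_k\ge\theta_{k-1}+\lambda(1-\mu)v-\tfrac12\lambda^2\Gamma-O(\eta).$$

Choose $\lambda=(1-\mu)v/\Gamma\le1$. The incumbent is unchanged and its estimated value moves by $O(\eta)$. Therefore

$$\Psi_k\le\Psi_{k-1}-\frac{\mu(1-\mu)^2}{2\Gamma}v^2+O(\eta).$$

Since $v$ is bounded, in both cases $\Psi_k\le\Psi_{k-1}-c_1v^2+O(\eta)$ for a constant $c_1>0$.

Next apply (7), for iteration $k-1$, at a minimizer of $f_U$. Using $\|d\|\le\sqrt v$, we obtain

$$f_U(x_{k-1})-\min_Xf_U\le v+D\sqrt v+O(\eta).$$

Thus $\Psi_{k-1}\le c_2\sqrt v+O(\eta)$ for a constant $c_2$. Combining the two bounds, there are constants $c_3,c_4>0$ such that

$$\Psi_k\le\Psi_{k-1}-c_3\Psi_{k-1}^4+c_4\eta .$$

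Given $\zeta>0$, choose $\eta$ so that $c_4\eta\le\min\{\zeta,c_3\zeta^4/2\}$. If $\Psi_{k-1}\ge\zeta$, then $\Psi$ decreases by at least $c_3\zeta^4/2$. If $\Psi_{k-1}<\zeta$, then $\Psi_k<2\zeta$. After a bounded number of iterations, therefore, $\Psi_k\le2\zeta$ for the rest of the interval.

Since $f_U(x_k)-\min_Xf_U\le\Psi_k$ and $\|d_k\|^2\le2\Psi_k/\mu$, a sufficiently small $\zeta$ gives the lemma. □
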